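# On the Exact Error Exponent of Bagged Majority Votes and Stability Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A procedure that errs with probability $\theta$ is run on random subsamples, each holding a fraction $\rho$ of the data. How likely is it that a fraction $\tau$ of the runs err? The known assumption-free bounds are of order $\theta^{\tau/\rho}$, up to rounding of the exponent. We show that the exact worst-case exponent is the value of a fractional covering problem. This value is always within one of $\min\{1/\rho,\lceil \ln(1-\tau)/\ln(1-\rho)\rceil\}$, and equals it when $\tau\ne1-1/e$ and $\rho$ is small. We deduce sharp exponents for bagged classifiers and for stability selection.

## 1 Introduction

Many learning methods run one base procedure on several parts of a sample and let the results vote. Bagging [1] and subbagging [2] output the most frequent label. Stability selection [3] keeps the variables chosen in at least a fraction $\tau$ of the runs. The median trick raises the confidence of an estimator in the same way. In each case, one wants to know how much the vote reduces the error probability $\theta$ of a single run. This is delicate because the subsamples overlap, so the voters are dependent.

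For subsamples of half the data and $\tau>1/2$, Meinshausen and Bühlmann [3] proved the bound $\theta^2/(2\tau-1)$. Shah and Samworth [4] refined it under shape assumptions. For subsamples of size $m=\rho n$ out of $n$, three bounds are available. Their exponents of $\theta$ are $\tau\lfloor1/\rho\rfloor$ for Hoeffding's inequality on U-statistics [5], $\tau/\rho$ for the read-$k$ inequality of Gavinsky et al. [6], and $\lceil\tau\lfloor1/\rho\rfloor\rceil$ for the extension of stability selection by Beinrucker et al. [7]. Up to rounding, these are the exponents of a vote over *disjoint* subsamples, so they show no benefit from overlap. Recent work also controls the fluctuations of the vote around its mean [8] and its sensitivity to one example [9]. To our knowledge, the best exponent for general $\rho$ and $\tau$ has remained unknown.

We determine this exponent, with bounds whose constants do not depend on $n$. For small $\rho$, it is close to
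$$\frac1\rho\,\min\Big\{1,\ \ln\frac1{1-\tau}\Big\},$$
which exceeds $\tau/\rho$ for every $\tau\in(0,1)$. For the majority vote, overlap multiplies the exponent by about $2\ln2$. Above the threshold $1-1/e$, the vote already has the exponent $1/\rho$ of a unanimous decision.

Section 2 gives the setting and the classical bound. Section 3 identifies the exponent, and Section 4 computes it. Section 5 treats multiclass and multi-label outputs, and Section 6 concludes.

## 2 The Second-Order Bound for Half-Sampling

Let $X=(X_1,\dots,X_n)$, $n\ge2$, have independent coordinates with laws $P_1,\dots,P_n$, and let $P$ be their product. A *resampling scheme* is a permutation-invariant distribution $Q$ on subsets $S\subseteq[n]$. Its *rate* is $\rho=Q(1\in S)$, which we assume positive. Examples are subsampling without replacement, Bernoulli sampling, and the bootstrap, for which $S$ is the set of distinct indices drawn.

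A *voter* is a measurable function $h_S(X_S)\in[0,1]$. It stands for the probability that the base procedure errs, given $S$ and the data. Internal randomness and bootstrap multiplicities are averaged into $h_S$.

**Definition 1 (the vote and its worst-case tail).** The vote is $\Pi(X)=\mathbb E_{S\sim Q}\,h_S(X_S)$. For $\tau,\theta\in(0,1)$, let $\Psi_Q(\tau,\theta)$ be the supremum of $\Pr(\Pi\ge\tau)$ over all data laws and voters with $\mathbb E\,\Pi\le\theta$.

**Theorem 1 (the bound of Meinshausen and Bühlmann [3]).** *Let $Q$ be uniform on the subsets of size $n/2$, and let $\mathbb E\,h_S\le\theta$ for all $S$. If $\tau>1/2$, then $\Pr(\Pi\ge\tau)\le\theta^2/(2\tau-1)$.*

*Proof.* The variable $\mathbb E_{S\sim Q}\,h_Sh_{S^c}$ is nonnegative and at least $2\Pi-1$. By independence, its mean is at most $\theta^2$. Apply Markov's inequality. ∎

This argument uses only disjoint subsamples. To take advantage of overlap, we instead measure how much each example contributes to a failure of the vote.

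## 3 The Exact Exponent for General Resampling Schemes

### 3.1 Covers of a Resampling Scheme

For a vector $w$, write $w(S)=\sum_{i\in S}w_i$. If $w\ge0$, write $|w|=\sum_iw_i$.

**Definition 2 (the covering number).** A vector $w\in[0,\infty)^n$ is a *$\tau$-cover* of $Q$ if $Q(w(S)\ge1)\ge\tau$. Let $\kappa_Q(\tau)\in[1,\infty]$ be the infimum of $|w|$ over all $\tau$-covers.

**Definition 3 (the limiting covering number).** For $\rho\in(0,1)$, let $B_1,B_2,\dots$ be independent Bernoulli$(\rho)$ variables. Set
$$\kappa_\rho(\tau)=\inf\big\{|w|\ :\ w\ge0\text{ has finite support and }\Pr(w\cdot B\ge1)\ge\tau\big\}.$$

Both quantities are nondecreasing in $\tau$. Moreover $\kappa_\rho(\tau)\le1/\rho$: take $k$ weights equal to $1/(k\rho')$, with $\rho'<\rho$ and $k$ large. The same optimization problem appears in distributed storage [10] and in a conjecture of Csóka [11].

### 3.2 Matching Bounds on the Vote

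The following inequality is our main tool.

**Theorem 2 (the upper bound).** *Let $Q$ be a resampling scheme of rate $\rho$, let $0<\varepsilon<\tau$, and let $\kappa=\min\{\kappa_Q(\tau-\varepsilon),1/\rho\}$. For every $\theta\in(0,1)$,*
$$\Psi_Q(\tau,\theta)\ \le\ \exp\Big(-\kappa\big(\sqrt{\ln(1/\theta)}-2/\sqrt\varepsilon\,\big)_+^2\Big).$$

*Proof.* Let $A=\{\Pi\ge\tau\}$. We may assume $P(A)=e^{-\Lambda}>0$. Let $\nu=P(\cdot\mid A)$.

*Step 1: change of measure.* Put $M_i(x_1,\dots,x_i)=\int\mathbf 1_A\,dP_{i+1}\cdots dP_n$. Let $L_i=M_i/M_{i-1}$ if $M_{i-1}>0$, and $L_i=1$ otherwise. Then $\int L_i\,dP_i=1$, and $\nu$ has density $\prod_iL_i$ with respect to $P$. Under $\nu$, the conditional law of $X_i$ given the earlier coordinates therefore has density $L_i$. The variables $\ell_i=\ln L_i$ are finite $\nu$-almost surely, and
$$\sum_i\ell_i=\Lambda,\qquad \mathbb E_\nu\big[e^{-\ell_i}\mid X_1,\dots,X_{i-1}\big]\le1. \tag{1}$$
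For each fixed $S$,
$$\mathbb E_\nu\big[h_S\,e^{-\ell(S)}\big]\le\int h_S\prod_{i\notin S}L_i\,dP=\mathbb E_P\,h_S .$$
The equality follows by fixing $x_S$ and integrating out the other coordinates in decreasing order of index.

From now on, draw $(X,S)$ from $\nu\otimes Q$. Under this law, $h_S\in[0,1]$ has mean at least $\tau$. Hence, for every real $t$,
$$\theta\ \ge\ \mathbb E\big[h_Se^{-\ell(S)}\big]\ \ge\ e^{-t}\big(\tau-\Pr(\ell(S)>t)\big). \tag{2}$$

*Step 2: nonnegative weights.* The $\ell_i$ may be negative, so Definition 2 does not apply to them directly. Define
$$r_i=\min\{\ell_i,2\},\qquad R=\sum_ir_i,\qquad w_i=\ell_i-r_i+\frac{R_+}n,\qquad Y=\sum_{i\in S}\Big(r_i-\frac Rn\Big),$$
where $R_\pm=\max\{\pm R,0\}$. Then
$$w\ge0,\qquad |w|=\Lambda+R_-,\qquad \ell(S)\le w(S)+Y. \tag{3}$$
For every value of $X$,
$$Q\big(w(S)>|w|/\kappa\big)<\tau-\varepsilon. \tag{4}$$
Otherwise, dividing $w$ by the smallest value of $w(S)$ above $|w|/\kappa$ would give a $(\tau-\varepsilon)$-cover of total weight less than $\kappa$.

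*Step 3: the remainders.* Let $\delta=\varepsilon/3$. We have $e^{-r_i/2}\le(1+e^{-\ell_i})/2$. This is the arithmetic–geometric mean inequality when $\ell_i\le2$, and it follows from $e^{-1}\le1/2$ otherwise. By (1), $\mathbb E\,e^{-R/2}\le1$, so
$$\Pr\big(R_->2\ln(1/\delta)\big)\le\delta. \tag{5}$$

Next, $r_i^2\le4(\ell_i-1+e^{-\ell_i})$. This is immediate for $\ell_i>2$. For $\ell_i\le2$, it holds because $(x-1+e^{-x})/x^2=\int_0^1(1-u)e^{-ux}du$ is decreasing and exceeds $1/4$ at $x=2$. By (1), $\mathbb E\sum_ir_i^2\le4\Lambda$.

The numbers $r_i-R/n$ sum to zero, so the permutation invariance of $Q$ gives
$$\mathbb E[Y^2\mid X]=\big(\rho-Q(\{1,2\}\subseteq S)\big)\sum_i(r_i-R/n)^2\le\rho\sum_ir_i^2 .$$
Thus $\mathbb E\,Y^2\le4\rho\Lambda$, and Chebyshev's inequality yields
$$\Pr\big(Y>2\sqrt{\rho\Lambda/\delta}\,\big)\le\delta. \tag{6}$$

*Step 4: conclusion.* Take $t=(\Lambda+2\ln(1/\delta))/\kappa+2\sqrt{\rho\Lambda/\delta}$. By (3)–(6), $\Pr(\ell(S)>t)\le\tau-\delta$. Then (2) gives $\theta\ge\delta e^{-t}$. Put $u=\sqrt{\Lambda/\kappa}$. Since $1\le\kappa\le1/\rho$ and $\ln x\le x/e$,
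$$\ln(1/\theta)\le u^2+2u\sqrt{3/\varepsilon}+3\ln(3/\varepsilon)\le\big(u+2/\sqrt\varepsilon\big)^2 .$$
Solving for $\Lambda=\kappa u^2$ finishes the proof. ∎

Conditioning on the bad event is also the first step of the entropy argument in [6]. That argument controls the average information held by a subsample, whereas (2) uses a quantile of it. For fixed $n$ and binary voters, one could also use Finner's inequality [12] with a union bound over families of subsamples, but the constant would grow rapidly with $n$.

Conversely, every cover gives a bad procedure.

**Theorem 3 (the lower bound).** *If $w$ is a $\tau$-cover of $Q$ with $k$ nonzero entries, then for every $\theta\in(0,1)$,*
$$\Psi_Q(\tau,\theta)\ge e^{-2k}\,(2^{-k}\theta)^{|w|}.$$
*This holds already for i.i.d. data and a deterministic procedure that depends only on the set of values in its subsample.*

*Proof.* By symmetry, suppose the nonzero entries are $w_1,\dots,w_k$. Let $z=2^{-k}\theta$. Each example takes the value $j\in[k]$ with probability $z^{w_j}/n$, and the value $0$ otherwise. The procedure errs when the set $J\subseteq[k]$ of nonzero values in its subsample satisfies $w(J)\ge1$.

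All values of a given set $J$ occur in the sample with probability at most $z^{w(J)}$. Hence $\mathbb E\,\Pi\le2^kz=\theta$.

If every $j\in[k]$ occurs exactly once, permutation invariance gives $\Pi=Q(w(S)\ge1)\ge\tau$. This event has probability at least
$$\frac{n(n-1)\cdots(n-k+1)}{n^k}\,\Big(1-\frac kn\Big)^{n-k}z^{|w|}\ \ge\ \frac{k!}{k^k}\,e^{-k}z^{|w|}\ \ge\ e^{-2k}z^{|w|}.\qquad∎$$

Say that schemes $Q_n$ on $[n]$ have *limiting rate* $\rho\in(0,1)$ if $|S|/n\to\rho$ in probability. The usual bootstrap has limiting rate $1-1/e$.

**Theorem 4 (the exact exponent).**

*(a) Let $Q$ be uniform on the $m$-subsets of $[n]$. For every $\tau\in(0,1)$, we have $\Psi_Q(\tau,\theta)=\theta^{\kappa_Q(\tau)+o(1)}$ as $\theta\to0$.*

*(b) Let $Q_n$ have limiting rate $\rho$. For all $\tau\in(0,1)$ and $\eta>0$, there are $n_0$ and $\theta_0>0$ such that, for $n\ge n_0$ and $\theta\le\theta_0$,*
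$$\theta^{\kappa_\rho(\tau^+)+\eta}\ \le\ \Psi_{Q_n}(\tau,\theta)\ \le\ \theta^{\kappa_\rho(\tau^-)-\eta},$$
*where $\tau^\pm$ denote one-sided limits. At every continuity point of $\kappa_\rho$, the exponent is therefore $\kappa_\rho(\tau)$, whatever the relative speeds of $n\to\infty$ and $\theta\to0$.*

*Proof.* (a) The constant vector $1/m$ shows that $\kappa_Q\le1/\rho$. Since $Q$ takes finitely many values, $\kappa_Q(\tau-\varepsilon)=\kappa_Q(\tau)$ for small $\varepsilon$. Apply Theorems 2 and 3.

(b) Realize $S\sim Q_n$ and a Bernoulli$(\rho)$ subset $S'$ as initial segments, of independent lengths, of one uniform random permutation. For each $i$,
$$\Pr(i\in S\triangle S')=\zeta_n:=\mathbb E\big||S|-|S'|\big|/n\ \longrightarrow\ 0 .$$

For the lower bound, fix $w$ supported on $[k]$ with $\Pr(w\cdot B\ge1)>\tau$ and $|w|\le\kappa_\rho(\tau^+)+\eta/2$. The sets $S$ and $S'$ differ on $[k]$ with probability at most $k\zeta_n$. So $w$ is a $\tau$-cover of $Q_n$ for large $n$, and Theorem 3 applies.

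For the upper bound, fix $\varepsilon<\tau/2$ with $\kappa_\rho(\tau-2\varepsilon)\ge\kappa_\rho(\tau^-)-\eta/2$. Let $w$ be any $(\tau-\varepsilon)$-cover of $Q_n$ with $|w|\le2/\rho$. Markov's inequality gives $\Pr(w(S\setminus S')>\sqrt{\zeta_n})\le2\sqrt{\zeta_n}/\rho$, which is at most $\varepsilon$ for large $n$. Then $|w|/(1-\sqrt{\zeta_n})\ge\kappa_\rho(\tau-2\varepsilon)$.

The rate of $Q_n$ tends to $\rho$, and $\kappa_\rho\le1/\rho$. Hence the number $\kappa$ in Theorem 2 has limit inferior at least $\kappa_\rho(\tau-2\varepsilon)$, and that theorem gives the claim. ∎

## 4 Computing the Exponent

Two covers are natural. One puts weight $1$ on just enough examples that a subsample meets them with probability $\tau$. The other spreads a total weight of about $1/\rho$ evenly. We show that the better of the two is always nearly optimal, and is exactly optimal at small rates.

### 4.1 Chains and Poisson Sums

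Fix $w_1,\dots,w_k>0$ and $\lambda>0$. Let $N$ have $k$ independent Poisson$(\lambda)$ coordinates, and put $\mu=\lambda|w|$. Let $\Omega=\{v\in\mathbb N^k:w\cdot v<1\}$, a finite set.

**Definition 4 (the chains).** A *chain* is a sequence $0=v_0,v_1,\dots,v_r$ in which each step $v_j-v_{j-1}$ is a coordinate vector $e_{i_j}$, and $v_r$ is the first point outside $\Omega$. Step $j$ has size $x_j=w_{i_j}$. Let $T_j=\sum_{l\le j}x_l\xi_l$, where the $\xi_l$ are independent standard exponential variables. The *position* at time $t$ is $V(t)=v_j$, for the largest $j$ with $T_j\le t$.

The next lemma adapts the chain insertion method that Vlassis and Thomas [13] introduced to prove Gaffke's conjecture. Fu et al. [14] combined their result with convexity to bound sums of nonnegative variables. We claim no novelty for this method or for Lemma 2(a), a Poisson form of a problem of Samuels [15]. We give complete proofs because we also need the stability estimate of Lemma 2(b).

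**Lemma 1 (comparison with chains).** *If $\varphi:\mathbb N^k\to\mathbb R$ vanishes outside $\Omega$, then $\mathbb E\,\varphi(N)\le\max_{\text{chains}}\mathbb E\,\varphi(V(\mu))$.*

*Proof.* Let $N(t)$ have independent Poisson$(t/|w|)$ coordinates. For $0\le t\le\mu$, put $\varphi_t(v)=\mathbb E\,\varphi(v+N(\mu-t))$. This function vanishes outside $\Omega$, and
$$\partial_t\varphi_t(v)=-\frac1{|w|}\sum_i\big(\varphi_t(v+e_i)-\varphi_t(v)\big).$$
Define the value of a chain as $U(t)=\mathbb E\,\varphi_t(V(t))$. It is smooth in $t$, with $U(0)=\mathbb E\,\varphi(N)$ and $U(\mu)=\mathbb E\,\varphi(V(\mu))$. There are finitely many chains. It therefore suffices to show that $U'(t)\ge0$ for a chain of maximal value at $t\in(0,\mu)$, since the maximal value is then nondecreasing.

Fix such a time and chain. Let $f_j$ be the density of $T_j$, let $F_j=\Pr(T_j\le t)$, and put
$$\Delta_j=\varphi_t(v_j)-\varphi_t(v_{j-1}),\qquad d^i_j=\varphi_t(v_j+e_i)-\varphi_t(v_j),\qquad u^i_j=x_jd^i_{j-1}-w_i\Delta_j .$$
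If $\xi$ is a standard exponential variable independent of $T\ge0$, then
$$\Pr(T\le t<T+x\xi)=x\cdot(\text{density of }T+x\xi\text{ at }t). \tag{7}$$
In particular, $\Pr(V(t)=v_{j-1})=x_jf_j(t)$. Since $U(t)=\varphi_t(0)+\sum_j\Delta_jF_j$, differentiation gives
$$U'(t)=\sum_j\Delta_jf_j(t)+\mathbb E\,(\partial_t\varphi_t)(V(t))=-\frac1{|w|}\sum_i\sum_{j=1}^rf_j(t)\,u^i_j. \tag{8}$$

Fix $i$. Let $g_j$ be the density of $T_j+w_i\xi$, and let $G_j=\Pr(T_j+w_i\xi\le t)$. For $0\le J\le r$, insert a step $e_i$ after $v_J$, and call $A_J$ the value of the resulting path. Cutting this path when it leaves $\Omega$ gives a chain of the same value. Thus $A_J\le A_r=U(t)$.

The paths for $j-1$ and $j$ differ by the order of two adjacent steps. By (7),
$$A_{j-1}-A_j=d^i_{j-1}(G_{j-1}-G_j)-\Delta_j(F_j-G_j)=g_j(t)\,u^i_j .$$
Consequently,
$$\sum_{j>J}g_j(t)\,u^i_j\le0\qquad\text{for every }J. \tag{9}$$

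Each $f_j$ is log-concave, being a convolution of exponential densities. So $f_j(y-z)/f_j(y)$ is nondecreasing in $y>0$ for each $z\ge0$. Integrating over the law of $x_{j+1}\xi_{j+1}$ shows that $f_{j+1}/f_j$ is nondecreasing on $(0,\infty)$. It follows that $f_{j+1}(t-z)/f_{j+1}(t)\le f_j(t-z)/f_j(t)$ for $0\le z<t$. Integrating over the law of $w_i\xi$ shows that $g_j(t)/f_j(t)$ is nonincreasing in $j$.

The ratios $f_j(t)/g_j(t)$ are thus positive and nondecreasing in $j$. Summation by parts turns (9) into $\sum_jf_j(t)u^i_j\le0$. By (8), $U'(t)\ge0$. ∎

**Lemma 2 (the Poisson inequality and its stability).** *Let $Z=w\cdot N$, and suppose $\mu\le1$.*

*(a) $\Pr(Z<1)\ge e^{-\mu}$.*

*(b) Let $0<\gamma\le1/2$ and $I=\{i:w_i\le1-\gamma\}$. If $\mu\le1-\gamma$ and $\lambda w(I)\ge\gamma$, then $\Pr(Z<1)\ge e^{-\mu}(1+10^{-4}\gamma^3)$.*

*Proof.* (a) Given a chain, shorten its last step so that the sizes sum to $1$. Let $T\le T_r$ be the corresponding sum of exponential variables, which has mean $1$. Its density is log-concave, so $H(y)=-\ln\Pr(T>y)$ is convex. Also $H(0)=0$, and $H(T)$ is standard exponential. Jensen's inequality gives $H(1)\le1$, and hence
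$$H(y)\le y\qquad(0\le y\le1). \tag{10}$$
Therefore $\Pr(V(\mu)\in\Omega)=\Pr(T_r>\mu)\ge e^{-\mu}$. Apply Lemma 1 to $\varphi=-\mathbf 1_\Omega$.

(b) Let $\beta=\gamma/12$ and $D=\{v\in\Omega:\sum_{i\in I}w_iv_i\ge\beta\}$. Consider a chain that visits $D$. After shortening, all its steps have size at most $1-\beta$. For steps with index in $I$ this is clear. For the others it holds because the steps with index in $I$ have total size at least $\beta$.

We can therefore split the steps into two groups of total sizes $m_1,m_2\ge\beta$. Indeed, either one step has size at least $\beta$ and forms a group, or we collect steps until their total first reaches $\beta$. Since $m_1+m_2=1$, we have $m_1m_2\ge\beta/2$.

Apply (10), rescaled, to each group. For $y=\beta/8$, independence gives $\Pr(T\le y)\le y^2/(m_1m_2)\le y/4$, so $H(y)\le y/2$. The convex function $H(x)-x$ is at most $-y/2$ at $y$ and at most $0$ at $1$. Since $y\le\gamma\le\mu\le1-\gamma$, we get $H(\mu)\le\mu-\gamma\beta/16$. A chain that visits $D$ thus satisfies
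$$\Pr(V(\mu)\in\Omega)\ge e^{-\mu}+\eta,\qquad\text{where }\eta=e^{-\mu}\gamma\beta/16 .$$
For $\varphi=-\mathbf 1_\Omega+\eta\mathbf 1_D$, every chain now has $\mathbb E\,\varphi(V(\mu))\le-e^{-\mu}$, whether or not it visits $D$. Lemma 1 gives
$$\Pr(Z<1)\ge e^{-\mu}+\eta\Pr(N\in D). \tag{11}$$

It remains to bound $\Pr(N\in D)$ from below. Let $Z_I=\sum_{i\in I}w_iN_i$ and $p=\Pr(\beta\le Z_I<1)$. The identity $\mathbb E[N_i\psi(N)]=\lambda\,\mathbb E\,\psi(N+e_i)$ and part (a) give
$$\beta+p\ \ge\ \mathbb E\big[Z_I\mathbf 1_{Z_I<1}\big]=\lambda\sum_{i\in I}w_i\Pr(Z_I+w_i<1)\ \ge\ \gamma\Pr(Z_I<\beta)\ \ge\ \gamma(e^{-1}-p).$$
So $p\ge\gamma/6$. The weights outside $I$ exceed $1/2$, so the corresponding $N_i$ all vanish with probability at least $e^{-2\mu}\ge e^{-2}$. Hence $\Pr(N\in D)\ge\gamma/(6e^2)$. Substituting in (11) finishes the proof, since $1152\,e^2<10^4$. ∎

### 4.2 A Closed Form for the Exponent

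Lemma 2(b) handles covers that put substantial mass on small weights. For the other covers, we use a weighted version of Frankl's argument for the Erdős matching problem [16].

**Lemma 3 (covers with a light tail).** *Let $1\ge w_1\ge w_2\ge\dots\ge0$ have finite support, and let $s$ be an integer with $|w|<s$. If $M=\sum_{i>s}w_i$ satisfies $M\le\lfloor1/\rho\rfloor-s$, then $\Pr(w\cdot B<1)\ge(1-\rho)^{s-1}$.*

*Proof.* Let $K=\lfloor1/\rho\rfloor\ge s$ and $Y=\sum_{i>s}w_iB_i$. For $j\le s$, put $t_j=1-w_{s+1-j}$. Then $t_1\ge\dots\ge t_s$ and $\sum_jt_j>M$.

Assign each index $i>s$ independently to at most one of $K$ blocks, each block having probability $\rho$. The block weights $Y_1,\dots,Y_K$ each have the law of $Y$, and their sum is at most $M$. So, for some $j\le s$, the $j$-th largest block weight is less than $t_j$. For this $j$,
$$\#\{(l,b):Y_b<t_l\}\ \ge\ j(K-j+1)=K+(j-1)(K-j)\ \ge\ K+(K-s)\,\#\{b:Y_b\ge t_1\}.$$
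Taking expectations and dividing by $K$ gives
$$\sum_{l\le s}\Pr(Y<t_l)\ge1+(K-s)\Pr(Y\ge t_1). \tag{12}$$
On the other hand,
$$\Pr(Y\ge1)\le\mathbb E[Y\mathbf 1_{Y\ge1}]=\rho\sum_{i>s}w_i\Pr(Y-w_iB_i\ge1-w_i)\le\rho M\Pr(Y\ge t_1). \tag{13}$$
Keeping only the outcomes in which at most one of $B_1,\dots,B_s$ equals $1$, we obtain
$$\Pr(w\cdot B<1)\ge(1-\rho)^{s-1}\Big[(1-\rho)\Pr(Y<1)+\rho\sum_{l\le s}\Pr(Y<t_l)\Big].$$
By (12), (13) and $M\le K-s$, the bracket is at least $1$. ∎

We also use the following case of a theorem of Zaitsev [17]. There is an absolute constant $C$ such that, for every finite real vector $w$ and independent Poisson$(\rho)$ variables $N_i'$,
$$\sup_x\big|\Pr(w\cdot B<x)-\Pr(w\cdot N'<x)\big|\le C\rho. \tag{14}$$

**Theorem 5 (the closed form).** *For $\rho,\tau\in(0,1)$, put*
$$\lambda=\ln\frac1{1-\rho},\qquad a=\ln\frac1{1-\tau},\qquad s=\lceil a/\lambda\rceil,\qquad\tau_*=1-\frac1e .$$

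*(a) We have $\min\{1,a\}/\lambda\le\kappa_\rho(\tau)\le\min\{1/\rho,s\}$. The two bounds differ by less than $1$.*

*(b) If $2s\rho\le1$, then $\kappa_\rho(\tau)=s$.*

*(c) There is an absolute constant $c>0$ such that, whenever $\rho\le c\,|\tau-\tau_*|^3$,*
$$\kappa_\rho(\tau)=\begin{cases}s&\text{if }\tau<\tau_*,\\ 1/\rho&\text{if }\tau>\tau_*.\end{cases}$$

*Proof.* (a) A vector of $s$ ones is feasible in Definition 3, because $1-(1-\rho)^s\ge\tau$. Together with $\kappa_\rho\le1/\rho$, this gives the upper bound.

For the lower bound, write $B_i=\min\{N_i,1\}$ with $N_i$ Poisson$(\lambda)$. If $w$ is feasible and $\lambda|w|\le1$, Lemma 2(a) gives $\tau\le1-e^{-\lambda|w|}$, that is, $|w|\ge a/\lambda$.

The gap is less than $1$ because $s<a/\lambda+1$ and $\lambda<\rho/(1-\rho)$.

(b) Since $1-(1-\rho)^{s-1}<\tau$, it suffices to prove
$$|w|<s\quad\Longrightarrow\quad\Pr(w\cdot B<1)\ge(1-\rho)^{s-1}. \tag{15}$$
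We may truncate the weights at $1$ and sort them. Then $M<s\le\lfloor1/\rho\rfloor-s$, and Lemma 3 applies.

(c) Suppose $\tau<\tau_*$, and let $\gamma=(1-a)/2$. Since $\tau_*-\tau=e^{-a}-e^{-1}\le2\gamma$, a small $c$ ensures $2\rho\le10^{-4}\gamma^3$. Using $\rho\le\lambda\le2\rho$, we get
$$\lambda s\le a+\lambda\le1-\gamma,\qquad\rho\big(\lfloor1/\rho\rfloor-s\big)\ge1-a-2\rho\ge\gamma .$$
We again prove (15), with truncated and sorted weights. By Lemma 3, we may assume $M>\lfloor1/\rho\rfloor-s$. Then $\lambda M\ge\rho M>\gamma$. Since $s\le1/\rho$, every $i>s$ satisfies
$$w_i\le(|w|-M)/s<1-\rho M<1-\gamma .$$
Lemma 2(b) therefore applies and gives
$$\Pr(w\cdot B<1)\ge\Pr(w\cdot N<1)\ge(1-\rho)^s(1+2\rho)\ge(1-\rho)^{s-1}.$$

Now suppose $\tau>\tau_*$, and let $|w|<1/\rho$. Lemma 2(a), applied to $N'$, and (14) give $\Pr(w\cdot B\ge1)\le\tau_*+C\rho$. For small $c$, this is less than $\tau$. Hence $\kappa_\rho(\tau)=1/\rho$. ∎

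Part (b) can also be deduced from Frankl's theorem [16]. The following table compares our exponents with the earlier ones.

| Rate $\rho$ | Threshold $\tau$ | Best exponent from [5–7] | True exponent |
|---|---|---|---|
| 0.1 | 0.4 | 4 | 5 |
| 0.1 | 0.5 | 5 | between 6.57 and 7 |
| 0.1 | 0.6 | 6 | between 8.69 and 9 |
| 0.01 | 0.5 | 50 | between 68.96 and 69 |
| 0.01 | 2/3 | 67 | between 99.49 and 100 |

The upper bound in (a) is not always an equality. For $\rho=0.39$ and $\tau=0.64$, five weights equal to $1/2$ are feasible, and $5/2<\min\{1/\rho,s\}$.

Nor can the tail always be bounded by $C'\theta^{\kappa_\rho(\tau)}$ with $C'$ independent of $n$. Take Bernoulli sampling, $\tau>\tau_*$, and $\rho\le1-\tau$ small enough for (c). Mark each example with probability $z/n$, and let the procedure err when it sees no marked example. As $n\to\infty$, we have $\theta\to e^{-\rho z}$. Exactly one example is marked with probability tending to $ze^{-z}$, and then $\Pi=1-\rho\ge\tau$. The tail thus exceeds $\theta^{1/\rho}$ by a factor of order $\ln(1/\theta)$.

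## 5 Extending the Exponent to Multiclass and Multi-label Outputs

Throughout this section, the schemes $Q_n$ have limiting rate $\rho$.

Fix a test point with correct label $y$, and a base learner that mislabels it with probability at most $\theta$. The *top-$k$ vote* returns the $k$ labels of largest total weight, with ties broken arbitrarily. The case $k=1$ is the bagged classifier. Following Laviolette et al. [18], the *$\omega$-margin* is the weight of $y$ minus $1/\omega$. They bound the error of a multiclass vote through its $2$-margin. We use the same reduction with $\omega=k+1$.

**Theorem 6 (bagged classifiers).** *There is an absolute constant $\rho_0>0$ with the following property. Let $\rho\le\rho_0$, suppose that $(\ln2)/\lambda$ is not an integer, and suppose that there are more than $k$ classes. As $n\to\infty$ and $\theta\to0$, the worst-case probability that the top-$k$ vote misses $y$ is*
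$$\theta^{\lceil(\ln2)/\lambda\rceil+o(1)}\quad\text{if }k=1,\qquad\qquad\theta^{1/\rho+o(1)}\quad\text{if }k\ge2 .$$

*Proof.* Let $\Pi$ be the total weight of the wrong labels. If $y$ is missed, then $k$ other labels weigh at least as much as $y$. Its $(k+1)$-margin is then nonpositive, which means $\Pi\ge k/(k+1)$.

Conversely, take the procedure of Theorem 3. When it errs, let it output one of $k$ fixed wrong labels uniformly at random. Then $y$ is missed whenever $\Pi>k/(k+1)$.

Since $1/2<\tau_*<2/3$, Theorem 5(c) shows that $\kappa_\rho$ is constant near $k/(k+1)$, with the stated value. Apply Theorem 4(b) at $k/(k+1)$ and at a slightly larger threshold. ∎

A list of two labels thus already has the same exponent as any longer list of fixed size. The upper bound for $k=1$ holds for every rule that is correct when more than half of the runs are correct. This includes the coordinatewise majority of multi-label predictions under exact-match error, and the median of real estimates of a target interval.

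Stability selection is a multi-label vote on $p$ variables. Let $\Pi_j$ be the frequency with which variable $j$ is selected. As in [4], call $j$ a *false selection* if $\mathbb E\,\Pi_j\le q/p$ and $\Pi_j\ge\tau$, where $q$ bounds the expected number of variables chosen in one run. Under the assumptions of [3], every noise variable satisfies $\mathbb E\,\Pi_j\le q/p$.

**Theorem 7 (stability selection).** *Let $\kappa_\rho$ be continuous at $\tau$, and let $q=p^\alpha$ with $0\le\alpha<1$. As $n,p\to\infty$, the worst-case expected number of false selections is*
$$p^{\,1-(1-\alpha)\kappa_\rho(\tau)+o(1)}.$$
*It tends to zero if $\alpha<1-1/\kappa_\rho(\tau)$, and to infinity if $\alpha>1-1/\kappa_\rho(\tau)$.*

*Proof.* By linearity, the expectation is at most $p\,\Psi_{Q_n}(\tau,q/p)$. For the converse, give each variable an independent copy of the construction of Theorem 3 with $\theta=q/p$, and select the variable when its copy errs. One run then selects at most $q$ variables on average. Theorem 4(b) gives both estimates. ∎

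In practice, $\Pi$ is replaced by an average $\widehat\Pi$ over $b$ independent runs. Hoeffding's inequality, applied conditionally on the data, gives $\Pr(\widehat\Pi\ge\tau)\le\Psi_Q(\tau-\varepsilon,\theta)+e^{-2b\varepsilon^2}$. A number of runs of order $\ln(1/\theta)/(\rho\varepsilon^2)$ therefore retains the guarantee for the threshold $\tau-\varepsilon$.

## 6 Conclusion and Outlooks

We have identified the worst-case error exponent of a vote over subsamples as a fractional covering number. We computed this number to within one at all rates and thresholds, and exactly at small rates on either side of $1-1/e$. At small rates, it strictly improves on the earlier exponents for bagging and stability selection.

Two questions remain. The first is a closed form for $\kappa_\rho(\tau)$ at all rates, which leads to Csóka's conjecture [11] that equal weights are optimal. The second concerns moderate error probabilities. Because of its lower-order term, Theorem 2 improves numerically on earlier bounds only when $\theta$ is very small, and the exact tail for fixed $\theta$ is still open.
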